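\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A short proof of exact recovery of non-uniform splines from algebraic polynomial projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bendory, Dekel and Feuer showed that Total Variation minimization recovers a Dirac train, and hence a spline with given boundary conditions, from its projection onto algebraic polynomials, provided the knots are separated. Their proof rests on the dual polynomials of Cand\`es and Fernandez-Granda, whose construction requires long numerical estimates. We give a short, self-contained proof. The Gram matrix of the Fej\'er kernel is split into two positive semidefinite parts, and the bound on the dual polynomials becomes Bessel's inequality. The only series to be summed is $\sum \ell^{-2}=\pi^2/6$. The hypotheses on the separation and on the degree come out slightly weaker than the original ones.
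\end{abstract}

\section{Introduction}

A spectral method returns a polynomial, even when the function being computed has singularities. It is natural to ask whether the singularities can be located from this polynomial. Bendory, Dekel and Feuer \cite{BDF} proved that for splines with separated knots they can be located exactly, by convex optimization. Our aim is to prove their theorem by elementary linear algebra.

Write $V_N$ for the algebraic polynomials of degree at most $N$, and $\mathcal M([-1,1])$ for the complex Borel measures on $[-1,1]$. For such a measure $g$, put $\langle g,P\rangle:=\int P\,dg$, and let $\|g\|_{TV}:=|g|([-1,1])$ be its Total Variation (TV) norm. The basic unknown is a Dirac train
\begin{equation}\label{eq:signal}
f=\sum_{m=1}^M c_m\delta_{x_m},\qquad c_m\in\mathbb C,
\end{equation}
whose norm is $\sum_m|c_m|$. Distances are measured by $\rho(x,y):=|\arccos x-\arccos y|$, where $\arccos$ takes values in $[0,\pi]$.

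\begin{definition}\label{def:sep}
A set $X\subset[-1,1]$ is $\Delta$-separated if $\rho(x,y)\ge\Delta$ for all distinct $x,y\in X$, and $\rho(x,\pm1)\ge\Delta/2$ for all $x\in X$.
\end{definition}

The minimal separation condition of \cite{BDF} is the case $\Delta=4\pi/N$, $N\ge128$. Our first result therefore contains \cite[Theorem 3]{BDF}.

\begin{theorem}\label{th:spikes}
Let $N\ge2$ and $\Delta\ge 2\sqrt3\,\pi/(N-1)$; in particular, one may take $\Delta=4\pi/N$ whenever $N\ge8$. Suppose that $f$ has the form \eqref{eq:signal} and that $X:=\{x_m\}$ is $\Delta$-separated. Then, for every basis $\{P_k\}_{k=0}^N$ of $V_N$, the problem
\begin{equation}\label{eq:TV}
\min_{g\in\mathcal M([-1,1])}\|g\|_{TV}\quad\mbox{subject to}\quad
\langle g,P_k\rangle=\langle f,P_k\rangle,\quad 0\le k\le N,
\end{equation}
has $f$ as its only solution.
\end{theorem}

A spline of degree $r\ge0$ with knots $x_1,\dots,x_M\in(-1,1)$ is a piecewise polynomial of degree at most $r$ with these break points, of class $C^{r-1}$ if $r\ge1$. Equivalently, it is a function
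\begin{equation}\label{eq:spline}
f(x)=p(x)+\sum_{m=1}^M d_m\frac{(x-x_m)^r}{r!}\,\mathbf 1_{[x_m,1]}(x),
\qquad p\in V_r,\quad d_m\in\mathbb C.
\end{equation}
The next statement is the spline theorem \cite[Theorem 6]{BDF}, with $128$ lowered to $15$.

\begin{theorem}\label{th:main}
Let $N\ge15$, and let $f$ be a complex spline of degree $r$ for which:
\begin{enumerate}
\item[(i)] the knots are $4\pi/N$-separated,
\item[(ii)] the integrals $\int_{-1}^1 fP\,dx$, $P\in V_N$, are known,
\item[(iii)] the values $f^{(j)}(\pm1)$, $0\le j\le r-1$, are known.
\end{enumerate}
Then $f$ is recovered exactly from these data by one TV minimization.
\end{theorem}

The difficulty in both theorems lies in constructing polynomials that interpolate given signs at the knots and have modulus less than one elsewhere. In \cite{BDF}, and in the noisy version of De Castro and Mijoule \cite{DM}, this step is quoted from Cand\`es and Fernandez-Granda \cite{CFG}. There one interpolates with translates of the squared Fej\'er kernel and its derivative, estimates the inverse of a block matrix, and bounds the kernel and three of its derivatives. The interpolant is then checked with numerical constants, separately near the knots and far from them. Fernandez-Granda \cite{FG} refined this scheme to reach $\Delta=2.52\pi/N$ for $N\ge1000$, a better constant than ours. (Section 2.8 of \cite{FG} reports one further proof, which we have not examined.) Cosse \cite{Cosse} constructs an explicit sum-of-squares decomposition for the certificate. The proof below uses none of these results. It inverts no matrix, estimates no derivative, and treats all points of the circle at once.

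Several of its ingredients are borrowed. Certifying uniqueness by polynomials follows \cite{DG,CFG}. The reflection of the knots and the reduction of splines to Dirac trains are from \cite{BDF}. Non-negative fundamental polynomials go back to Fej\'er's interpolation at the Chebyshev nodes. Passing from equal Gram matrices to an isometry is the `lurking isometry' argument of interpolation theory \cite{AM}. Splitting a Gram matrix and changing the phases of its parts is how a quantum query is described in \cite{BSS}; related arguments make approximate quantum algorithms exact in \cite{BY} and, with a single correcting query, in \cite{EQ}. What we have not found elsewhere is the explicit splitting \eqref{eq:split} and its use for exact recovery. The bivariate extension in \cite{BDF} is not considered here.

Section 2 constructs the interpolating polynomials on the circle. Section 3 deduces Theorems \ref{th:spikes} and \ref{th:main}, and Section 4 relates the construction to the trigonometric theorem of \cite{CFG}.

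\section{The Non-negative Interpolating Polynomials}

Instead of one polynomial for each choice of signs, we construct one non-negative polynomial for each knot. Inner products of vectors are linear in the first argument.

\begin{theorem}\label{th:dual}
Let $N\ge2$, and let $T=\{t_1,\dots,t_J\}\subset\mathbb R/2\pi\mathbb Z$ have mutual distances at least $\Delta\ge2\sqrt3\,\pi/(N-1)$. Then there are trigonometric polynomials $q_1,\dots,q_J\ge0$ of degree at most $N$ such that
\begin{equation}\label{eq:dual}
q_j(t_k)=\delta_{jk},\qquad \sum_{j=1}^Jq_j(t)<1\quad\mbox{for all } t\notin T.
\end{equation}
\end{theorem}

The idea is to find a vector-valued polynomial $w(t)$ of norm at most one whose values at the knots are orthonormal. The Fej\'er kernel provides a polynomial $v(t)$ whose values there are only nearly orthonormal. Multiplying one part of $v(t)$ by $e^{int}$ preserves the norm, and the part can be chosen so that this removes the error exactly.

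\begin{proof}
Put $n:=\lfloor(N+1)/3\rfloor$. Then $N-1\le3n\le N+1$, and so $n\Delta\ge2\pi/\sqrt3$. Let $z_{jk}:=e^{i(t_j-t_k)}$. The unit vectors
\[
v(t):=\frac1n\left(e^{i(\alpha-\beta)t}\right)_{\alpha,\beta=0}^{n-1}\in\mathbb C^{n^2}
\]
satisfy
\[
\langle v(t_j),v(t_k)\rangle=\frac1{n^2}\Big|\sum_{\alpha=0}^{n-1}z_{jk}^{\alpha}\Big|^2
=\frac{|1-z_{jk}^n|^2}{n^2|1-z_{jk}|^2},\qquad j\ne k.
\]
Define a Hermitian $J\times J$ matrix $A$ by
\[
A_{jj}:=\frac12,\qquad A_{jk}:=\frac{1-z_{jk}^n}{n^2|1-z_{jk}|^2},\quad j\ne k.
\]
For $|\zeta|=1$ we have $(1-\zeta)+(1-\bar\zeta)=|1-\zeta|^2$ and $(1-\zeta)+\zeta(1-\bar\zeta)=0$. Hence, for all $j,k$,
\begin{equation}\label{eq:split}
A_{jk}+\overline{A_{jk}}=\langle v(t_j),v(t_k)\rangle,\qquad
A_{jk}+z_{jk}^n\,\overline{A_{jk}}=\delta_{jk}.
\end{equation}

The separation is used only to show that $A$ is positive semidefinite. Recall the partial fraction expansion
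\[
\frac1{|1-e^{it}|^2}=\frac1{4\sin^2(t/2)}=\sum_{\nu\in\mathbb Z}\frac1{(t-2\pi\nu)^2}.
\]
On either side of $t_j$, the $\ell$-th nearest of the real points $t_k+2\pi\nu$, $k\neq j$, is at distance at least $\ell\Delta$ from $t_j$. Therefore
\begin{equation}\label{eq:rows}
\sum_{k\ne j}|A_{jk}|\le\frac2{n^2}\sum_{k\ne j}\frac1{|1-z_{jk}|^2}
\le\frac4{n^2}\sum_{\ell=1}^\infty\frac1{(\ell\Delta)^2}
=\frac{2\pi^2}{3n^2\Delta^2}\le\frac12=A_{jj}.
\end{equation}
By Gershgorin's theorem $A$ is positive semidefinite, so $A_{jk}=\langle a_j,a_k\rangle$ for some $a_1,\dots,a_J\in\mathbb C^J$.

By the first identity in \eqref{eq:split}, the vectors $(a_j,\overline{a_j})\in\mathbb C^J\oplus\mathbb C^J$ have the same Gram matrix as the vectors $v(t_j)$. Thus $v(t_j)\mapsto(a_j,\overline{a_j})$ defines a linear isometry on the span of the $v(t_j)$. Extend it by zero on the orthogonal complement to a contraction $(U_1,U_2):\mathbb C^{n^2}\to\mathbb C^J\oplus\mathbb C^J$, and set
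\[
w(t):=\left(U_1v(t),\ e^{int}\,U_2v(t)\right).
\]
Then $\|w(t)\|\le1$ for all $t$. Since $w(t_j)=(a_j,e^{int_j}\overline{a_j})$, the second identity in \eqref{eq:split} says that $w(t_1),\dots,w(t_J)$ are orthonormal. Now define
\[
q_j(t):=\cos^2\Big(\frac{t-t_j}2\Big)\,\big|\langle w(t),w(t_j)\rangle\big|^2 .
\]
The frequencies of $w$ lie in $[1-n,2n-1]$, so $q_j$ is a non-negative trigonometric polynomial of degree at most $1+(3n-2)\le N$. Orthonormality gives $q_j(t_k)=\delta_{jk}$. For $t\notin T$, Bessel's inequality gives
\[
\sum_jq_j(t)\le\|w(t)\|^2\,\max_j\cos^2\Big(\frac{t-t_j}2\Big)<1.\qedhere
\]
\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{th:spikes}}

Put $t_{\pm m}:=\pm\arccos x_m$, $m=1,\dots,M$. By Definition \ref{def:sep}, these $2M$ points have mutual distances at least $\Delta$ on the circle. Let $q_{\pm m}$ be the polynomials of Theorem \ref{th:dual}. An even trigonometric polynomial of degree at most $N$ is an algebraic polynomial of degree at most $N$ in $\cos t$, so we may define $L_m\in V_N$ by
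\[
L_m(\cos t):=\frac{q_m(t)+q_m(-t)+q_{-m}(t)+q_{-m}(-t)}2 .
\]
Then $L_m\ge0$ on $[-1,1]$. By \eqref{eq:dual}, $L_m(x_k)=\delta_{mk}$, and $S:=\sum_mL_m$ equals $1$ on $X$ and is less than $1$ on $[-1,1]\setminus X$.

Let $g$ satisfy the constraints of \eqref{eq:TV}. Then $\langle g,L_m\rangle=\langle f,L_m\rangle=c_m$, and so
\[
\|f\|_{TV}=\sum_m\Big|\int L_m\,dg\Big|\le\int S\,d|g|\le\|g\|_{TV}.
\]
Thus $f$ is a minimizer. If $g$ is also a minimizer, then $\int(1-S)\,d|g|=0$, so $g$ is concentrated on $X$. In that case $g(\{x_m\})=\langle g,L_m\rangle=c_m$ for every $m$, that is, $g=f$. \qed

\subsection{Proof of Theorem \ref{th:main}}

Write $f$ as in \eqref{eq:spline}, so that $f^{(r+1)}=\sum_md_m\delta_{x_m}$ on $(-1,1)$. For any polynomial $R$, integrating by parts $r+1$ times gives
\begin{equation}\label{eq:parts}
\sum_md_mR(x_m)=\sum_{j=0}^r(-1)^j\Big[f^{(r-j)}R^{(j)}\Big]_{-1}^1
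+(-1)^{r+1}\int_{-1}^1fR^{(r+1)}\,dx .
\end{equation}
Take $R(x)=(1-x^2)P(x)$ with $P\in V_{N-1}$. The boundary term with $j=0$ vanishes, and the others are known by (iii). The integral is known by (ii), because $R^{(r+1)}\in V_N$. Hence the data determine $\langle\mu,P\rangle$ for all $P\in V_{N-1}$, where
\[
\mu:=\sum_m(1-x_m^2)\,d_m\,\delta_{x_m}.
\]
For $N\ge15$ we have $4\pi/N\ge2\sqrt3\,\pi/(N-2)$. By Theorem \ref{th:spikes} with $N-1$ in place of $N$, the measure $\mu$ is the unique TV minimizer under these constraints.

Since $|x_m|<1$, the measure $\mu$ determines the sum in \eqref{eq:spline}. The values $p^{(j)}(-1)=f^{(j)}(-1)$, $0\le j\le r-1$, then determine $p$ up to a multiple of $(1+x)^r$. This multiple is fixed by the known value of $\int_{-1}^1f\,dx$, because $\int_{-1}^1(1+x)^r\,dx\ne0$. \qed

\medskip

The recursion in \cite{BDF} also uses the values $f^{(r)}(\pm1)$, which are not listed in (iii); the factor $1-x^2$ is there to avoid them. If they are available, one can take any $R\in V_N$ in \eqref{eq:parts}. Theorem \ref{th:spikes} then recovers $f^{(r+1)}$ itself, by the same minimization problem as in \cite{BDF}.

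\section{Recasting the construction as a dual polynomial}

The proofs above did not need a polynomial that interpolates signs, but Theorem \ref{th:dual} supplies one. Given $u_j\in\mathbb C$ with $|u_j|=1$, put $Q:=\sum_ju_jq_j$. By \eqref{eq:dual},
\[
Q(t_j)=u_j,\qquad |Q(t)|\le\sum_jq_j(t)<1\quad\mbox{for } t\notin T .
\]
This proves \cite[Proposition 2.1]{CFG}, the result quoted in \cite{BDF}. On the circle of length one with cut-off frequency $f_c$, the hypothesis of \cite{CFG} is a separation of $2/f_c$ with $f_c\ge128$. Here a separation of $\sqrt3/(f_c-1)$ with $f_c\ge2$ is enough. In the same way, $\sum_mu_mL_m$ is an algebraic dual polynomial in the sense of \cite{BDF}.

\end{document}
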